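# Publishing Naive Bayesian Classifiers: Zero Accuracy Loss Can Require Exponentially Many Rows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mozafari and Zaniolo showed that the training table of a Naïve Bayesian Classifier (NBC) can be replaced by a synthetic table that meets their privacy condition and yields exactly the same predictions. We ask how large that table must be. Consider two classes, $n\ge80$ attributes, positive counts and a fixed privacy level. For inputs of at most $M$ rows, with $M$ large in terms of $n$ and the privacy level, we prove that the worst-case answer is $M^{\Theta(n)}$. The lower bound holds for every sanitization method, even if the attacker knows only one attribute of his victim.

We then show that the blow-up is typical. With $q\ge3$ values per attribute and two classes of equal size, almost all arrays of counts require $q^{\Omega(n)}$ synthetic rows, over a range of input sizes that depends on the zero-free region of the Riemann zeta function. The classical region gives a superpolynomial blow-up for three-valued attributes. Given the zero-free half-plane from a 2026 preprint, inputs with $n^{O(1)}$ rows can require $2^{\Omega(n)}$ rows. In contrast, polynomial size suffices if predictions may change on near ties.

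## 1. INTRODUCTION

A publisher of sensitive data usually gives up some accuracy in exchange for privacy. Mozafari and Zaniolo [11] found a setting in which this exchange can be avoided. Raising all the counts of an NBC to a small power $t$ brings them close together, which limits what an attacker learns, and it leaves every prediction unchanged. Their algorithm, *SafetyTransform*, approximates these powers by rationals and clears the denominators to obtain a synthetic table. They describe it as running in linear time, and give no bound on the number of rows it produces.

**A small table that is hard to sanitize.** Let each of $n$ attributes take the values $\pm1,\dots,\pm Q$, with the following counts for $1\le m\le Q$.

| Value | Rows in class 1 | Rows in class 0 |
|---|---|---|
| $+m$ | $m$ | $1$ |
| $-m$ | $1$ | $m$ |

We call this array $V_{n,Q}$. It describes a table of $Q(Q+3)$ rows. If Bob knows that one of Alice's attributes equals $+Q$, these counts move his belief that she is in class 1 from $1/2$ to $Q/(Q+1)$. Replacing $m$ by $m^t$ removes this breach, but $m^t$ is generally irrational.

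We will see that the publisher has essentially no alternative. Any table with the same predictions must reproduce many of the numbers $m^t$, for a common $t$, with extreme precision. Fractions with small numerators and denominators cannot do so.

**Problem statement.** Given the counts of a two-class NBC, find the least number of rows in a table that is safe to publish and whose NBC makes the same prediction on every tuple. The publisher may use any method and unlimited time.

**Attack model.** As in [11], the attacker averages over the tables consistent with the published views. Our lower bounds need only an attacker who knows a single attribute. Our upper bound meets the stronger condition that *SafetyTransform* enforces.

**Contributions.** All results concern two classes and inputs with positive counts.

1. For $n\ge80$ and $Q$ sufficiently large, every safe table equivalent to $V_{n,Q}$ has at least $M^{n/6000}$ rows, where $M=Q(Q+3)$ (Statement 3). At a fixed privacy level, $M^{O(n)}$ rows suffice for every input of $M$ rows (Statement 4).
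2. For almost all balanced arrays with $q\ge3$ values per attribute, within a stated range of sizes, an equivalent table with at most $q^{\gamma n}$ rows cannot weaken *any* odds ratio between values of non-extreme weight (Statement 5). Here $\gamma>0$ is an absolute constant. Corollary 9 derives the size bounds, and separates those based on classical results from those based on the preprint [12].
3. If predictions may change on tuples whose log-odds lie within $g$ of zero, then a size polynomial in $n$, $M$ and $1/g$ suffices at any fixed privacy level (Statement 4).

The bounds are asymptotic, and we have not optimized their constants.

**Overview of the paper.** Sections 2 and 3 give background and notation. Section 4 shows when predictions determine the weights up to scale, and Section 5 shows that a fractional scale forces large counts. Section 6 gives the worst-case bounds, Section 7 treats typical inputs, and Section 8 concludes.

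## 2. RELATED WORK

**Lossless publishing.** The closest work is [11], which builds on the privacy breaches of Evfimievski et al. [5]. We use its model, and our upper bound is its exponentiation idea with an explicit rounding analysis. We know of no earlier lower bound on the size of the sanitized table.

**Synthetic data.** Blum et al. [3] obtain small private tables that answer counting queries approximately. Ullman and Vadhan [13] show that generating private synthetic data can be hard under cryptographic assumptions. The obstacle here is different: a small table does not exist.

**Equivalent classifiers.** Chan and Darwiche [4] determine how far the weights of one attribute can move without changing an NBC. Håstad [7] constructs threshold functions that need integer weights of size $2^{\Omega(n\log n)}$. Such bounds do not settle our question. The weights of an NBC are logarithms of rationals, and our classifiers do have small tables. It is the safety requirement that forces a large one.

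**Techniques.** Lemma 1 is a finite, quantitative form of the uniqueness of additive representations in measurement theory [8]. Lemma 2 is related to the question of when several powers $p^t$ can be rational [1], and to determinant proofs of the six exponentials theorem [14]. It uses a standard integral formula from Padé approximation, and positive Hankel determinants as in irrationality proofs [16].

Lueker [9] proved that subset sums of continuous random variables are exponentially dense. Lemma 8 is an analogue for logarithms of small random integers. The use of zero-free regions for such purposes is familiar from smooth numbers in short intervals [2, 15].

## 3. NOTATIONS

There are $n$ attributes and two classes, 0 and 1. A *viewset* $V$ consists of integers $N^i_{a,c}\ge0$ and $P_c>0$ with $\sum_aN^i_{a,c}=P_c$ for every attribute $i$. Here $N^i_{a,c}$ counts the rows of class $c$ whose $i$-th attribute is $a$. Every viewset comes from a table with $|V|=P_0+P_1$ rows, since the columns can be filled independently within each class. We call $V$ *positive* if all its counts are positive, and *balanced* if $P_0=P_1$.

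A tuple $\tau$ receives label 1 if $X_{\tau,1}\ge X_{\tau,0}$, and label 0 otherwise, where
$$X_{\tau,c}=P_c\prod_i\frac{N^i_{\tau_i,c}}{P_c}.$$
Two viewsets on the same domains are *equivalent* if they give every tuple the same label. This is NBC-equivalence [11] for two classes.

When the counts involved are positive, we use the following notation. Logarithms are natural, and primes mark the quantities of a second viewset $V'$.

| Notation | Explanation |
|---|---|
| $w_i(a)=\log(N^i_{a,1}/N^i_{a,0})$ | weight of a value |
| $w(\sigma)=\sum_{i\in G}w_i(\sigma_i)$ | weight of a partial tuple $\sigma$ on a set $G$ of attributes |
| $w_0=(1-n)\log(P_1/P_0)$ | bias |
| $\ell(\tau)=w_0+w(\tau)$ | log-odds; the label is 1 iff $\ell(\tau)\ge0$ |
| $z_i(a,b)=e^{w_i(a)-w_i(b)}$ | odds ratio |

The *height* of a positive rational is the larger of its numerator and denominator in lowest terms. Odds ratios have height at most $P_0P_1\le|V|^2$. A positive rational $z\ne1$ of height at most $H$ satisfies
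$$|\log z|\ge1/H.\tag{1}$$

**DEFINITION 1 (SAFETY).** *Let $\rho>1$. A viewset is weakly $\rho$-safe if $N^i_{a,c}\le\rho N^i_{a,1-c}$ for all $i,a,c$. It is strongly $\rho$-safe if it is positive, and $P_1/P_0$ and all the ratios $N^i_{a,1}/N^i_{a,0}$ lie in $[\rho^{-1/n},\rho^{1/n}]$.*

Strong safety is the condition of [11, Corollary 4]. Weak safety is necessary for privacy. Indeed, suppose Bob knows only that Alice's $i$-th attribute is $a$. In every consistent table, the fraction of matching rows in class $c$ is $N^i_{a,c}/(N^i_{a,0}+N^i_{a,1})$, so this is his posterior. Under the uniform prior, avoiding upward $L_1$-to-$L_2$ breaches with $1/2<L_1<L_2<1$ therefore implies weak safety with $\rho=L_2/(1-L_2)$.

In a weakly $\rho$-safe viewset, every odds ratio is at most $\rho^2$.

## 4. WHAT THE PREDICTIONS DETERMINE

Attributes whose weights combine into finely spaced sums can be used to measure the weights of the other attributes.

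**DEFINITION 2 (RULER).** *A set $G$ of attributes of a positive viewset is a $(\delta,R)$-ruler if every point of $[-R,R]$ is within $\delta$ of $w(\sigma)$ for some partial tuple $\sigma$ on $G$.*

**LEMMA 1.** *Let $V$ be positive and balanced, with its attributes partitioned into $G_0,G_1,G_2,G_3$. Suppose $G_1,G_2,G_3$ are $(\delta,R)$-rulers, where $0<\delta\le10^{-4}R$. For every $V'$ equivalent to $V$ there is a $t>0$ with the following property. If $\sigma,\tilde\sigma$ are partial tuples on $G_0$ with weights in $[-R/10,R/10]$, then their values have positive counts in $V'$, and*
$$\big|w'(\sigma)-w'(\tilde\sigma)-t\,(w(\sigma)-w(\tilde\sigma))\big|\le40\,t\sqrt{\delta R}.$$

PROOF. Call a partial tuple *central* if it is on $G_0$ with $|w|\le R/10$, or on another group with $|w|\le R+\delta$. Fix a central $\sigma_0$ on $G_0$. If none exists, there is nothing to prove.

*Positivity.* Since $2(R-\delta)>R+\delta+R/10$, every central partial tuple can be completed by central ones to a tuple of either label. Label 0 implies $X'_{\tau,0}>0$, so all values in central partial tuples have positive class-0 counts in $V'$. A completion with label 1 then has $X'_{\tau,1}\ge X'_{\tau,0}>0$, so their class-1 counts are positive too.

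*A grid.* Put $h=7\delta$, so that $R/h>1400$. For each integer $k$ with $|k|\le R/(2h)$, choose $\sigma_1(k),\sigma_2(k),\sigma_3(k)$ on $G_1,G_2,G_3$ with weights within $\delta$ of
$$kh,\qquad kh,\qquad kh+h/2-w(\sigma_0),$$
respectively. Let $f_j(k)=w'(\sigma_j(k))$. For central $\sigma$ on $G_0$, put $\Delta(\sigma)=(w(\sigma)-w(\sigma_0))/h$. Since $3\delta<h/2$, the tuple $(\sigma,\sigma_1(k_1),\sigma_2(k_2),\sigma_3(k_3))$ has
$$\text{label 1 if }\textstyle\sum_jk_j+\Delta(\sigma)\ge0,\qquad\text{label 0 if }\sum_jk_j+\Delta(\sigma)\le-1.\tag{2}$$

In $V'$, a tuple with label 1 has larger log-odds than a tuple with label 0. Take $\sigma=\sigma_0$. Compare the index triple $(k+m+1,0,-k-m-1)$ with $(k,m,-k-m-1)$, and compare $(k,m,-k-m)$ with $(k+m-1,0,-k-m)$. Whenever the indices are in range, this gives
$$f_1(k+m-1)-f_1(k)<f_2(m)-f_2(0)<f_1(k+m+1)-f_1(k).\tag{3}$$
The case $m=0$ shows that $f_1$ is strictly increasing.

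*Linearity.* Now fix $m=\lceil\sqrt{R/h}\,\rceil$. Let $D=f_2(m)-f_2(0)$, which is positive by (3), and let $F(k)=(f_1(k)-f_1(0))/D$. For $0\le k\le R/(4h)$, adding up instances of (3) gives
$$\lfloor k/(m+1)\rfloor\le F(k)\le\lceil k/(m-1)\rceil.$$
The same bounds hold for $-F(-k)$. All indices used are in range, because $m+1\le R/(4h)$. Since $R/(4h)\le m^2/4$, we obtain
$$|F(k)-k/m|\le2\qquad\text{for }|k|\le R/(4h).\tag{4}$$

*Measuring $\sigma$.* For a central $\sigma$ on $G_0$, take $k=\lceil-\Delta(\sigma)\rceil$. Then $|k|+2\le R/(5h)+3\le R/(4h)$. By (2), the triple $(k,0,0)$ gives label 1 and $(k-2,0,0)$ gives label 0. Writing $C=w'_0+f_1(0)+f_2(0)+f_3(0)$, we get
$$D\,F(k-2)<-w'(\sigma)-C\le D\,F(k).$$
By (4), $|w'(\sigma)+C-D\Delta(\sigma)/m|\le3D$. Set $t=D/(mh)$ and subtract the estimates for $\sigma$ and $\tilde\sigma$. The error is at most $6tmh\le12t\sqrt{7\delta R}\le40t\sqrt{\delta R}$. □

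Thus, in the presence of rulers, every lossless method must approximately raise the odds ratios covered by the lemma to a common power.

## 5. FRACTIONAL POWERS NEED LARGE COUNTS

One number $x^t$ may happen to be a simple fraction. The next lemma shows that this cannot happen, even approximately, at many nearby integers.

**LEMMA 2.** *Let $0<t<1$, $\kappa>0$ and $d\ge1$. Let $X=x_1<\dots<x_{2d}$ be positive integers with $x_{2d}-X\le W\le X$. Suppose that positive rationals $y_j$ of height at most $H$ satisfy*
$$|\log y_j-\log(\kappa x_j^t)|\le\sin(\pi t)\,(100X)^{-2d}\qquad(1\le j\le2d).$$
*Then $4H^3\ge(X/W^4)^d$.*

PROOF. Let $\eta=\sin(\pi t)(100X)^{-2d}$ and $\omega_j=\prod_{k\ne j}(x_j-x_k)$. Each $\omega_j$ is an integer with $1\le|\omega_j|\le W^{2d}$. On real polynomials $U$ of degree less than $d$, define the quadratic forms
$$B(U)=\sum_j\frac{y_jU(x_j)^2}{\omega_j},\qquad J(U)=\sum_j\frac{x_j^tU(x_j)^2}{\omega_j}.$$
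We show that the determinant of $B$ is a nonzero rational and is very small.

*The form $J$ is positive definite.* The divided difference $f\mapsto\sum_jf(x_j)/\omega_j$ vanishes on polynomials of degree at most $2d-2$, and sends $1/(x+u)$ to $-1/\prod_j(x_j+u)$. The function $xU(x)^2/(x+u)$ is such a polynomial plus $-uU(-u)^2/(x+u)$. Hence the identity
$$x^t=\frac{\sin\pi t}{\pi}\int_0^\infty\frac{x\,u^{t-1}}{x+u}\,du\tag{5}$$
gives
$$J(U)=\frac{\sin\pi t}{\pi}\int_0^\infty\frac{u^t\,U(-u)^2}{\prod_j(x_j+u)}\,du.\tag{6}$$
Let $\mu$ be the mean of $U^2$ on $[-2X,-X]$. Restricting (6) to $X\le u\le2X$ yields
$$J(U)\ge\frac{\sin\pi t}{\pi}X^{t+1}(4X)^{-2d}\mu.$$

*The form $B$ is close to $\kappa J$.* The increasing affine map from $[-2X,-X]$ onto $[-1,1]$ sends every $x_j$ into $[5,7]$. There the Legendre polynomial of degree $k$ is at most $14^k$. Expanding $U$ in Legendre polynomials and applying Cauchy–Schwarz gives
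$$U(x_j)^2\le\mu\sum_{k<d}(2k+1)14^{2k}\le d^2\,14^{2d-2}\mu.$$
Also $|y_j/\kappa-x_j^t|\le4\eta X^t$. So for $U\ne0$,
$$\frac{|B(U)/\kappa-J(U)|}{J(U)}\le\frac{8d^3\,14^{2d-2}\eta X^t\mu}{J(U)}\le\frac{8\pi}{196}\,d^3(0.56)^{2d}<\frac12,$$
where we used $d^3(0.56)^{2d}\le1$. Thus $B$ is positive definite and $B\le2\kappa J$.

*The determinant.* Let $\mathbf B$ be the matrix of $B$ in the basis $(x-X)^k$, $0\le k<d$. By (6) and the derivative of (5),
$$J\big((x-X)^k\big)\le X^{2k+2-2d}\,\frac{\sin\pi t}{\pi}\int_0^\infty\frac{u^t\,du}{(X+u)^2}=t\,X^{t+2k+1-2d}.$$
The determinant of a positive definite matrix is at most the product of its diagonal entries. Since $\kappa X^t\le2y_1\le2H$, it follows that
$$0<\det\mathbf B\le(4H)^dX^{-d^2}.$$

By the Cauchy–Binet formula, $\det\mathbf B$ is an integer combination of the products $\prod_{j\in S}(y_j/\omega_j)$ over $d$-element sets $S$. Multiplying it by all the $|\omega_j|$ and all the denominators of the $y_j$ therefore gives a positive integer. Hence $\det\mathbf B\ge(HW^{2d})^{-2d}$. Comparing the two bounds and taking $d$-th roots proves the lemma. □

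## 6. FROM SMALL VIEWS TO LARGE SAFE ONES

### 6.1 An explicit lower bound

We use Balog's theorem [2]: for every $\varepsilon>0$ and all sufficiently large $Y$, the interval $(Y,Y+Y^{1/2+\varepsilon}]$ contains an integer with no prime factor exceeding $Y^\varepsilon$.

**STATEMENT 3.** *Let $n\ge80$ and $\rho>1$, and let $Q$ be sufficiently large in terms of $n$ and $\rho$. Every weakly $\rho$-safe viewset $V'$ equivalent to $V_{n,Q}$ satisfies*
$$|V'|\ge|V_{n,Q}|^{\,n/6000}.$$

PROOF. The viewset $V_{n,Q}$ is balanced, and $w_i(\pm m)=\pm\log m$. Put $d=\lfloor n/16\rfloor$, so that $d\ge5$ and $d\ge n/20$. Split the attributes into four groups, each of size at least $4d\ge3d+4$.

We first show that each group is a $(Q^{-d/4},\log Q)$-ruler. Given $|x|\le\log Q$, apply Balog's theorem with $Y=e^xQ^d$ and $\varepsilon=1/(d+1)$. It gives an integer $U\le Q^{d+2}$, with all prime factors at most $Q$, such that
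$$|\log(U/Q^d)-x|\le Y^{-1/3}\le Q^{-d/4}.$$
Start from the prime factorization of $U$, and merge two factors whenever their product is at most $Q$. At the end any two factors have product greater than $Q$, so at most $2d+4$ remain. Use these factors as positive values, give $d$ further attributes the value $-Q$, and give the rest of the group the value $+1$. This partial tuple has weight $\log(U/Q^d)$.

Now apply Lemma 1 to the partial tuples on $G_0$ that have $+m$ at one fixed attribute $i$ and $+1$ elsewhere. For some $t>0$, the odds ratios $y_m=z'_i(+m,+1)$ satisfy
$$|\log y_m-t\log m|\le40\,t\,Q^{-d/8}\sqrt{\log Q}\le t\,Q^{-d/9}\qquad(m\le Q^{1/10}).$$
Safety gives $y_m\le\rho^2$. Taking $m=\lfloor Q^{1/10}\rfloor$ shows that $t\le1/2$, and hence $t\le\sin\pi t$.

Let $X=\lceil Q^{1/20}\rceil$. For large $Q$ we have $Q^{-d/9}\le(100X)^{-2d}$. So Lemma 2 applies to the integers $X,\dots,X+2d-1$, with $\kappa=1$, $W=2d$ and $H=|V'|^2$. It gives
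$$4|V'|^6\ge\big(X/(2d)^4\big)^d\ge4Q^{d/21}.$$
Therefore $|V'|\ge Q^{n/2520}\ge(Q(Q+3))^{n/6000}$. □

### 6.2 A matching upper bound

The exponentiation method of [11] attains this bound up to a constant factor in the exponent.

**STATEMENT 4.** *Let $V$ be positive with $|V|=M$, and let $1<\rho\le e$ and $0<g\le1$. There is a strongly $\rho$-safe viewset of size*
$$O\!\left(\frac{n^3M\log M}{g\log\rho}\right)$$
*that agrees with $V$ on every tuple with $\ell(\tau)\notin(-g,0)$. For $g=M^{-2n}$ it is equivalent to $V$.*

PROOF. Let $q_i\le M/2$ be the number of values of attribute $i$. Put
$$\varepsilon=\frac{\log\rho}{n},\qquad t=\frac{\varepsilon}{8n\log M},\qquad K=\Big\lceil\frac{16nM}{tg}\Big\rceil,$$
$$Z_i=\frac1{q_i}\sum_ae^{tw_i(a)},\qquad r=e^{t(w_0+g/2)}\prod_iZ_i.$$
Give value $a$ of attribute $i$ the real count $K/q_i$ in class 0, and $Kre^{tw_i(a)}/(q_iZ_i)$ in class 1. The class totals are $K$ and $Kr$, and the log-odds of $\tau$ become $t(\ell(\tau)+g/2)$.

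We have $|w_i(a)|\le\log M$ and $|w_0|\le(n-1)\log M$. So every ratio in Definition 1 now has logarithm at most $4nt\log M=\varepsilon/2$ in absolute value. In particular, every count is at least $K/M$.

Round each count up or down so that the totals become $K$ and $\lfloor Kr\rfloor$. The logarithm of each count or total moves by at most $2M/K$. The logarithm of each ratio thus moves by at most $4M/K\le\varepsilon/2$, which gives strong safety. The log-odds move by less than $8nM/K\le tg/2$, which preserves the stated labels.

Finally, $e^{\ell(\tau)}$ has height at most $M^{2n-1}$. By (1), no tuple has $-M^{-2n}<\ell(\tau)<0$. □

On the tuples whose label may change, the original NBC's normalized class probabilities are within $g/4$ of $1/2$. The blow-up is therefore entirely the cost of preserving near ties.

## 7. TYPICAL VIEWSETS

The example $V_{n,Q}$ has large domains and a special form. We now show that neither is needed.

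Let $\mathcal V(n,q,P)$ be the set of positive viewsets with domains $\{1,\dots,q\}$ and $P_0=P_1=P$. Fractions and probabilities refer to the uniform distribution on this set of count arrays. Write $\mathrm Z(\beta,T)$ for the assertion
$$\zeta(s)\ne0\quad\text{whenever}\quad\operatorname{Re}s>1-\beta\ \text{ and }\ |\operatorname{Im}s|\le4T.$$

**STATEMENT 5.** *There are absolute constants $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, $q\ge3$ and $0<\beta\le1/8$. Assume $\mathrm Z(\beta,q^n)$ and*
$$(nq)^{32/\beta}\le P\le q^{\gamma n}.$$
*Then the following holds for all but an $e^{-\gamma n}$ fraction of $V\in\mathcal V(n,q,P)$. Every $V'$ equivalent to $V$ with $|V'|\le q^{\gamma n}$ satisfies*
$$z'_i(a,b)\ge z_i(a,b)\qquad\text{whenever}\qquad-\gamma n\le w_i(b)<w_i(a)\le\gamma n.$$

If $P\le e^{\gamma n}$, all weights lie in $[-\gamma n,\gamma n]$. In that case no odds ratio can be moved toward 1 at all.

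In Sections 7.1–7.3 we put $T=q^n$ and assume $\mathrm Z(\beta,T)$, $(nq)^{32/\beta}\le P\le T$, and $n$ large. In particular, $P\ge(nq)^{256}$. Implied constants are absolute. *With high probability* (w.h.p.) means with probability $1-e^{-\Omega(n)}$.

### 7.1 Random counts

The $2n$ count vectors are independent uniform compositions of $P$ into $q$ positive parts. We need four facts about them.

**(F1)** Fix disjoint pairs of values in one vector, and condition on the pair totals and the remaining counts. The first counts of the pairs are then independent. In a pair with total $S$, the first count is uniform on $\{1,\dots,S-1\}$.

**(F2)** A given count equals $k$ with probability $\binom{P-1-k}{q-2}/\binom{P-1}{q-1}\le q/P$.

**(F3)** Each weight is symmetrically distributed, and $\mathbb E\,e^{|w_i(a)|/2}\le4$. To see the bound, let $Y$ be a count divided by $P/q$. Then $\mathbb EY=1$, and $\Pr[Y\le y]\le y$ by (F2). So $\mathbb EY^{1/2}\le1$ and $\mathbb EY^{-1/2}\le2$, which give $\mathbb E\,e^{\pm w_i(a)/2}\le2$.

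**(F4)** For each fixed interval $I$ of positive length, $\Pr[w_i(2)-w_i(1)\in I]\ge p(I)>0$ once $n$ is large in terms of $I$. Indeed, by (F2), both totals $N^i_{1,c}+N^i_{2,c}$ exceed $\sqrt P$ with probability at least $1/2$. Given such totals, the shares $u_0,u_1$ of value 2 are independent and uniform on grids in $(0,1)$ of mesh at most $P^{-1/2}$. The difference of weights is $\log\frac{u_1}{1-u_1}-\log\frac{u_0}{1-u_0}$, which lies in $I$ on a fixed open rectangle.

The zeta function enters only through the next lemma.

**LEMMA 6.** *For each integer $S\in[\sqrt P,P]$ there is a function $\psi_S:\{1,\dots,S-1\}\to[0,1]$ with mean at least $1/5$ such that*
$$\Big|\sum_x\psi_S(x)x^{\mathrm i\xi}\Big|\le\Big(\frac3{\xi^2}+\frac{0.003}q\Big)\sum_x\psi_S(x)\qquad(0<|\xi|\le T).$$

PROOF. With $\Lambda$ the von Mangoldt function, define
$$\psi_S(x)=\frac{1-x/S}{\log S}\sum_{kl=x,\ k\le\sqrt S}\Lambda(l).$$
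This lies in $[0,1]$ because $\sum_{l\mid x}\Lambda(l)=\log x$. For $3\le Y\le T$ and $|\xi|\le T$, Mellin inversion on the line $\operatorname{Re}s=1+1/\log Y$ gives
$$\sum_{l<Y}\Lambda(l)\,l^{\mathrm i\xi}\Big(1-\frac lY\Big)=\frac1{2\pi\mathrm i}\int-\frac{\zeta'}{\zeta}(s-\mathrm i\xi)\,\frac{Y^s\,ds}{s(s+1)}.$$
The part with $|\operatorname{Im}s|>2T$ is $O(Y\log Y/T)=O(\log T)$. Move the rest to $\operatorname{Re}s=1-\beta/2$, crossing only the pole at $1+\mathrm i\xi$.

On the new contour, including its horizontal sides, $s-\mathrm i\xi$ is at distance at least $\beta/2$ from the pole and the zeros of $\zeta$. Up to an error $O(\log T)$, the function $\zeta'/\zeta$ there is the sum of its polar terms at 1 and at the $O(\log T)$ zeros whose ordinates are within 1 [10, Lemma 12.1 and Theorem 10.13]. It is therefore $O(\beta^{-1}\log T)$. So the sum equals
$$\frac{Y^{1+\mathrm i\xi}}{(1+\mathrm i\xi)(2+\mathrm i\xi)}+O\big(\beta^{-1}Y^{1-\beta/2}\log T\big).$$

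Take $Y=S/k$, multiply by $k^{\mathrm i\xi}$, and sum over $k\le\sqrt S$. With $L=\sum_{k\le\sqrt S}1/k\ge\frac12\log S$, we get
$$\sum_x\psi_S(x)x^{\mathrm i\xi}=\frac{SL}{\log S}\left(\frac{S^{\mathrm i\xi}}{(1+\mathrm i\xi)(2+\mathrm i\xi)}+O\big(\beta^{-1}S^{-\beta/4}\log T\big)\right).$$
Here $S^{-\beta/4}\le(nq)^{-4}$ and $\beta^{-1}\le\log P\le\log T\le nq$. The error term is thus at most $0.001/q$ for large $n$. The case $\xi=0$ bounds the mean, and dividing by that case gives the inequality. □

### 7.2 Random attributes form rulers

We first find one short interval that is finely covered, and then translate it. Let $p$ be the smaller of the constants in (F4) for $[1/40,1/20]$ and $[-1/20,-1/40]$. Put
$$m=\lceil pn/20000\rceil,\qquad\delta=q^{-m/200}.$$

**LEMMA 7.** *Fix a set $F$ of $m$ attributes. W.h.p. there is an interval $I\subseteq[-11m,11m]$ of length $1/20$, each point of which is within $\delta$ of the weight of a partial tuple on $F$.*

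PROOF. *Selecting values.* For an attribute $i\in F$, form the $r=\lfloor(q-1)/2\rfloor$ pairs $(2j-1,2j)$. Let $S_j$ be the class-1 total of pair $j$, and let $x_j=N^i_{2j-1,1}$. Call the attribute *regular* if all $S_j\ge\sqrt P$. By (F2), this fails with probability at most $q^2/\sqrt P\le0.001/q$.

Always select the unpaired value $q$. If the attribute is regular, also select each value $2j-1$ with probability $\psi_{S_j}(x_j)$, using independent auxiliary coins. Let $k$ be the number of selected values, and let $\varphi_i(\xi)$ be the average of $e^{\mathrm i\xi w_i(a)}$ over them.

For a regular attribute, condition on the class-0 counts, the $S_j$ and the unpaired counts. By (F1) and Lemma 6, $k-1$ dominates a binomial variable with parameters $r$ and $1/5$. Hence
$$\mathbb E[1/k]\le\min\{0.9,\ 5/(r+1)\}\le\min\{0.9,\ 10/q\}.$$
Given also the selected set, the selected $x_j$ are independent, with laws proportional to $\psi_{S_j}$. The diagonal terms of $|\varphi_i|^2$ contribute $1/k$. Every other term contains an independent factor $x_j^{\pm\mathrm i\xi}$, whose mean is bounded by Lemma 6. Adding the irregular case, we get
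$$\mathbb E|\varphi_i(\xi)|^2\le\min\{0.9,\ 10/q\}+3/\xi^2+0.004/q.$$
Consequently,
$$\mathbb E|\varphi_i(\xi)|^2\le\begin{cases}\min\{0.94,\ 1100/\xi^2\},&10\le|\xi|\le10\sqrt q,\\[2pt]\min\{0.94,\ 11/q\}\le q^{-1/50},&10\sqrt q\le|\xi|\le T.\end{cases}\tag{7}$$

*High frequencies.* Draw $\sigma$ on $F$ by choosing a selected value uniformly and independently for each attribute. Add to $w(\sigma)$ an independent noise with triangular density on $[-\delta,\delta]$. For fixed counts and selections, the sum has a continuous, compactly supported density $f$. Its Fourier transform is $K(\xi)\prod_i\varphi_i(\xi)$, where
$$0\le K(\xi)\le\min\{1,\ 4/(\delta\xi)^2\},\qquad\int K=2\pi/\delta.$$
By (7), Cauchy–Schwarz and the independence of the attributes,
$$\mathbb E\int_{|\xi|\ge10}K\prod_i|\varphi_i|\,d\xi\le O(0.94^{m/2})+\frac{2\pi q^{-m/100}}{\delta}+\frac8{\delta^2T}=e^{-\Omega(n)}.$$
By Markov's inequality, w.h.p. $f=f_0+f_1$, where $f_0$ is real and bounded with frequencies in $[-10,10]$, and $\sup|f_1|=e^{-\Omega(n)}$.

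*Tails.* For a regular attribute, let $k_j$ count the selected values other than $2j-1$. Under the first conditioning above, $k_j$ is independent of $x_j$ and $\mathbb E[1/k_j]\le5/r$. The average of $e^{|w_i(a)|/2}$ over the selected values is at most
$$e^{|w_i(q)|/2}+\sum_je^{|w_i(2j-1)|/2}/k_j,$$
with the sum absent in the irregular case. By (F3), its expectation is at most 24. Thus
$$\mathbb E\,\Pr_\sigma[\,|w(\sigma)|>10m\,]\le24^me^{-5m}\le e^{-m}.$$
So w.h.p. $f$ has mass at most $e^{-m/2}$ outside $[-10m-1,10m+1]$.

*The interval.* Suppose both events hold, and let $f$ attain its maximum $B$ at $x_0$. The tail bound gives $B\ge1/(50m)$. Bernstein's inequality for band-limited functions gives $\sup|f_0'|\le10\sup|f_0|$. Hence, on $I=[x_0-1/40,\,x_0+1/40]$,
$$f\ge\tfrac34B-3\sup|f_1|\ge B/2.$$
This interval has mass at least $1/(2000m)>e^{-m/2}$. It therefore meets $[-10m-1,10m+1]$ and lies in $[-11m,11m]$. Finally, $f(x)>0$ implies that some $w(\sigma)$ is within $\delta$ of $x$. □

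**LEMMA 8.** *There is an absolute constant $0<\gamma_1<1/10$ such that any fixed set $G$ of at least $n/5$ attributes is w.h.p. a $(q^{-\gamma_1n},\gamma_1n)$-ruler.*

PROOF. Apply Lemma 7 to a subset $F\subset G$. At least $n/6$ attributes remain. By (F3) and Chernoff's bound, the partial tuple $(1,\dots,1)$ on $G\setminus F$ has w.h.p. a weight $Z$ with $|Z|\le m$.

By (F4) and Chernoff's bound, w.h.p. at least $pn/12$ of the remaining attributes have $w_i(2)-w_i(1)\in[1/40,1/20]$, and at least $pn/12$ have this difference in $[-1/20,-1/40]$. Switch the attributes of either kind from 1 to 2, one at a time. The resulting weights extend at least from $Z-pn/480$ to $Z+pn/480$, with gaps of at most $1/20$.

The translates of $I$ by these weights cover every $x$ with $|x|\le pn/480-12m$, and this bound exceeds $pn/1000$. We can take $\gamma_1=p/(4\cdot10^6)$. □

### 7.3 Proof of Statement 5

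Let $\gamma\le\gamma_1/1000$, and put
$$R=\gamma_1n,\qquad\theta=q^{-\gamma_1n/6},\qquad\eta=\theta^2,\qquad H=q^{2\gamma n}.$$
Split the attributes into four groups of size at least $\lfloor n/4\rfloor$. By Lemma 8, (F3) and a union bound, the following hold w.h.p.

**(E1)** Each group, and each group with one attribute removed, is a $(q^{-\gamma_1n},R)$-ruler.

**(E2)** All weights $w_i(1)$ and $w_i(3)$ lie in $[-R/20,R/20]$.

*Excluding fractional scales.* For $t\in[\theta,1-\theta]$, say that attribute $i$ *fits* $t$ if some positive rational $y$ of height at most $H$ satisfies
$$|\log y-t\log z_i(1,3)|\le2\eta.$$
We claim that for fixed $i$ and $t$ this has probability at most $1/q$.

Condition on all counts except $x=N^i_{1,1}$ and $N^i_{2,1}$, and let $S$ be their sum. Then $x$ is uniform on $\{1,\dots,S-1\}$, and $z_i(1,3)^t=\kappa x^t$ for a constant $\kappa$.

Let $d$ be the least integer with $P^{d/4}>4H^3$. Then $P^d\le256H^{12}P\le q^{26\gamma n}$, so $d\le n$. For $X\le P$ we have
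$$(100X)^{2d}\le P^{4d}\le q^{104\gamma n}\le1/\theta.$$
Since $\sin\pi t\ge2\theta$, it follows that $2\eta\le\sin(\pi t)(100X)^{-2d}$.

Put $W=\lfloor P^{1/16}\rfloor$. For $X\ge\sqrt P$ we have $(X/W^4)^d\ge P^{d/4}>4H^3$. By Lemma 2, any block of at most $W$ consecutive integers in $[\sqrt P,P]$ contains fewer than $2d$ values of $x$ for which $i$ fits $t$. Using (F2) for the event $x<\sqrt P$, we obtain
$$\Pr[\,i\text{ fits }t\,]\le\frac q{\sqrt P}+\frac{6d}W\le\frac1q,$$
as claimed.

Choose a grid of at most $n/\eta$ points in $[\theta,1-\theta]$ that comes within $\eta/n$ of every point of that interval. The attributes are independent, and $4(n/\eta)q^{-n/5}=e^{-\Omega(n)}$. So the following also holds w.h.p.

**(E3)** For each group and each grid point, some attribute of the group does not fit that point.

*The scale is nearly 1 or larger.* Assume (E1)–(E3), and let $V'$ be equivalent to $V$ with $|V'|\le q^{\gamma n}$. Its odds ratios have height at most $H$. Take any group as $G_0$, and let $t$ be the scale given by Lemma 1.

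Let $i\in G_0$, and let $a,b$ be values with weights in $[-R/20,R/20]$. By (E1), we can extend both by the same partial tuple on $G_0\setminus\{i\}$ with weight in $[-R/20,R/20]$. Since $40\sqrt{q^{-\gamma_1n}R}\le\eta$, Lemma 1 gives
$$|\log z'_i(a,b)-t\log z_i(a,b)|\le t\eta.\tag{8}$$
For these values, $|\log z_i(a,b)|\le n$. Also, by (1), any odds ratio $z\ne1$ of $V$ has $|\log z|\ge P^{-2}>\eta$.

If $t\in[\theta,1-\theta]$, then (E2) and (8) show that every attribute of $G_0$ fits the grid point nearest to $t$. This contradicts (E3).

Suppose $t<\theta$. An attribute with $z_i(1,3)=1$ fits every point, so by (E3) some $i\in G_0$ has $z_i(1,3)\ne1$. Then (8) gives
$$0<|\log z'_i(1,3)|\le\theta(n+1)<1/H,$$
which contradicts (1).

Hence $t>1-\theta$. Let $z=z_i(a,b)>1$ be an odds ratio covered by (8), and let $z'=z'_i(a,b)$. Then
$$\log z'\ge(1-\theta)(\log z-\eta)\ge\log z-\theta(n+1).$$
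If $z'<z$, then (1) applied to $z/z'$ gives
$$\log z-\log z'\ge\frac1{HP^2}\ge q^{-4\gamma n}>\theta(n+1),$$
a contradiction. So $z'\ge z$.

This applies to all four groups, and $\gamma n\le R/20$. Our bounds on the failure probabilities do not depend on $\gamma$, so their sum is at most $e^{-\gamma n}$ once $\gamma$ is small enough. □

### 7.4 Consequences for safe publishing

We use two zero-free regions. The Vinogradov–Korobov theorem (see [6]) gives $\mathrm Z(\beta,T)$ for large $T$ with
$$\beta=a_0(\log T)^{-2/3}(\log\log T)^{-1/3},$$
where $a_0>0$ is absolute. The main theorem of the preprint [12] states that $\zeta(s)\ne0$ for $\operatorname{Re}s>7/8$, which gives $\mathrm Z(1/8,T)$ for all $T$. Only parts (b) and (c) below depend on [12].

**COROLLARY 9.** *Fix $\rho>1$. Under the hypotheses of Statement 5, the fraction of $V\in\mathcal V(n,q,P)$ that have a weakly $\rho$-safe equivalent of size at most $q^{\gamma n}$ tends to 0 as $n\to\infty$, uniformly in the other parameters. In particular, for $n$ large in terms of $\rho$:*

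*(a) For three-valued attributes and a suitable $M=\exp(O(n^{2/3}\log^{4/3}n))$, almost every positive balanced viewset of size $M$ requires $2^{\Omega(n)}$ rows. This exceeds every polynomial in $M$ and $n$.*

*(b) Given the theorem of [12], the same holds with $M=2(3n)^{256}$.*

*(c) Given the theorem of [12], for every $M\ge n^{600}$ some positive viewset of size at most $M$ requires $M^{\Omega(n)}$ rows.*

PROOF. Apply (F4) with $I=[2\log\rho+1,\,2\log\rho+2]$. By independence, some attribute has $z_i(2,1)>\rho^2$ with probability tending to 1. By (F3), w.h.p. all the weights $w_i(1)$ and $w_i(2)$ lie in $[-\gamma n,\gamma n]$. Statement 5 then forces $z'_i(2,1)>\rho^2$, which violates weak safety.

For (a) and (b), take $q=3$ and $P=\lceil(3n)^{32/\beta}\rceil$ with the respective values of $\beta$. For (c), take $\beta=1/8$, $P=\lfloor M/2\rfloor$ and $q=\lfloor P^{1/512}\rfloor\ge n$. Then $(nq)^{256}\le P\le q^{1024}\le q^{\gamma n}$, and $q^{\gamma n}=M^{\Omega(n)}$. □

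**Publishing counts instead of rows.** The counts alone can be written with polynomially many bits, by Statement 4, but not with linearly many. In case (a), every attribute of a safe equivalent has a count of size $2^{\Omega(n)}$. Writing the output in binary therefore takes $\Omega(n^2)$ bits, while the input takes at most $n^{5/3+o(1)}$. So no lossless sanitizer that outputs integer counts in binary has linear bit complexity. The linear running time in [11] must be read as a count of arithmetic operations on numbers of unbounded length.

## 8. CONCLUSION AND FUTURE WORK

Sanitizing a two-class NBC without changing any prediction can raise the number of rows from $M$ to $M^{\Theta(n)}$, in the ranges given by Statement 3 and Corollary 9(c). In those ranges, no method improves on exponentiation and rounding in the worst case by more than a constant factor in the exponent. For the typical viewsets of Statement 5, small equivalent tables cannot reduce the disclosed odds ratios of non-extreme values at all. A publisher who needs a small table in these cases must let some predictions change, and Statement 4 confines the changes to near ties.

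Three questions remain open. The first is the best constant in the exponent. The second is the gap for three-valued attributes and $M=n^{O(1)}$, between the lower bound $2^{\Omega(n)}$ of Corollary 9(b) and the upper bound $2^{O(n\log n)}$. The third is the case of binary attributes, which our proof does not cover because it uses a third value to vary one count of an odds ratio while the others stay fixed.
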